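\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Backward Stackelberg Differential Game without Terminal Weight:\\ an Integral Test, Bubbles and a Scalar Half-Normal Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the backward linear-quadratic Stackelberg game of Feng, Hu and Huang, the leader selects the terminal value of a BSDE in a closed convex set, subject to a lower bound on its mean. The equilibrium is known when the leader's terminal weight is positive definite. We ask what happens when this weight is zero. The coefficients are bounded and random, all weights are nonnegative, and the control weights and the leader's running state weight are uniformly positive. The constraint set contains the origin, and the bound on the mean is positive and strictly feasible. Suppose that the leader's weight on the martingale integrand is comparable to a nonincreasing function $s(t)$. We prove that an equilibrium exists if $\int_0^T s(t)^{-2}dt<\infty$. For a conic constraint, under a nondegeneracy condition on the market price of risk at maturity, this condition is also necessary. If it fails in that setting and the cone contains no line, the optimal target degenerates into a strict local martingale. For the scalar no-bankruptcy game with $s=0$, under a H\"older condition at maturity, we find the exact asymptotics as the terminal weight $\eps$ tends to zero. The target is positive with probability of order $\sqrt\eps$, its rescaled size on that event is asymptotically half-normal, and the value has a $\sqrt\eps$ correction with an explicit relative constant.
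\end{abstract}

\noindent{\bf Key words:} Backward stochastic differential equation, Stackelberg game, terminal perturbation, pointwise and expectation constraints, strict local martingale, Burgers equation.

\section{Introduction}

Let $W$ be a one-dimensional Brownian motion on $(\Omega,\mathcal F,\PP)$ with augmented natural filtration $\mathbb F=\{\mathcal F_t\}$, and fix $T>0$. Two players act on the $\R^n$-valued backward stochastic differential equation (BSDE)
\begin{equation}\label{state}
dX=[AX+B_1u_1+B_2u_2+CZ]\,dt+Z\,dW,\qquad X(T)=\xi .
\end{equation}
The leader announces a square-integrable adapted control $u_1$ and a target $\xi\in L^2_{\mathcal F_T}(\Omega;\R^n)$ with
\begin{equation}\label{constr}
\xi\in\K\ \text{ a.s.},\qquad \ip{\alpha}{\E\xi}\ge\beta ,
\end{equation}
where $\K\subset\R^n$ is closed and convex. The follower replies with $u_2$. Their costs are
\begin{equation}\label{costs}
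\begin{aligned}
J_1^\eps&=\frac12\E\Big\{\int_0^T\big[\ip{Q_1X}{X}+\ip{S_1Z}{Z}+\ip{R_1u_1}{u_1}\big]dt+\ip{H_1X(0)}{X(0)}+\eps|\xi|^2\Big\},\\
J_2&=\frac12\E\Big\{\int_0^T\big[\ip{Q_2X}{X}+\ip{S_2Z}{Z}+\ip{R_2u_2}{u_2}\big]dt+\ip{H_2X(0)}{X(0)}\Big\}.
\end{aligned}
\end{equation}
This is the game of Feng, Hu and Huang \cite{FHH} with terminal weight $G_1=\eps I$. For $\eps>0$ they show that the equilibrium target is the projection onto $\K$ of $\eps^{-1}(\lambda\alpha-g(T))$, where $g$ is an adjoint process and $\lambda$ is a Kuhn--Tucker coefficient.

That formula has no meaning at $\eps=0$, although the game does. In the financial reading, $X$ is wealth and $C$ is the market price of risk. A leader with $\eps=0$ pays for the capital she puts in and keeps tied up, and is not penalized for the payoff she receives. \emph{Does she still have an optimal target, and if not, what takes its place?}

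Direct methods do not decide this, since $J_1^0$ need not control $\E|\xi|^2$. When $S_1=0$, a bet placed just before $T$ costs little and still earns a risk premium. The pointwise constraint limits such bets, and the answer comes from the interplay of the two constraints in \eqref{constr}.

\textbf{Backward LQ control and games.} Linear-quadratic (LQ) control of BSDEs was developed in \cite{LZ}. Stackelberg games of BSDEs with a prescribed terminal value are treated in \cite{ZS}. In \cite{FHH} the terminal value is a decision; existence is obtained from uniform convexity or from smallness conditions, and the characterization requires $G_1>0$. The opposite degeneracy, an infinite terminal weight in forward LQ control, is studied in \cite{AKPP}. Testing solvability by boundedness of regularized minimizers, as in our Proposition \ref{limit}(b), is a known device \cite{SLY}.

\textbf{Terminal perturbation and nonexistence.} The use of terminal wealth as a control goes back to \cite{EPQ}, and mean-variance selection without bankruptcy is solved in \cite{BJPZ}. The closest nonexistence result we know is that of Jin, Yan and Zhou \cite{JYZ}: when the weight on upside variance vanishes, the resulting mean-semivariance problem has no solution. Their cost depends on terminal wealth alone, so it can be minimized pointwise. A running cost and a follower rule out that reduction here.

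\textbf{Singular forward-backward systems and bubbles.} Carmona and Delarue \cite{CD} link forward-backward systems with a discontinuous terminal condition to conservation laws. They show that a degenerate forward component can hit the singularity with positive probability. Our integral test also turns on whether a forward component, here $g$, can end on a singular set. Xing \cite{Xing} constructs BSDE solutions outside class (D) from a given strict local martingale. In our problem the data are bounded and the strict local martingale results from optimization. The comparison process in Section 5 is classical: it is the Doob transform, or F\"ollmer process \cite{Fol}, whose drift is the Hopf--Cole solution of Burgers' equation.

Under the standing assumptions (H1)--(H3) of Section 2, in which $S_1$ is comparable to $s(t)I$ with $s$ nonincreasing, the contributions are as follows.
\begin{itemize}
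\item The game with $\eps=0$ has a unique equilibrium if $\int_0^Ts^{-2}dt<\infty$ (Theorem \ref{exist}). If $\K$ is a cone and $C$ satisfies the terminal nondegeneracy condition (H4), the converse holds (Theorem \ref{test}). For $s=(T-t)^b$, $b\ge0$, an equilibrium then exists exactly when $b<1/2$.
\item Suppose (H4) holds and the integral diverges. For a cone without lines the value is positive, and the conditional expected payoff converges to a martingale on $[0,T)$ that starts at $\beta$ and tends to $0$. For a compact $\K$ in general position the equilibrium target is bang-bang (Theorem \ref{test}).
\item Let $\K=[0,\infty)$ and $S_1=0$, and let $C,Q_1$ approach constants $c\ne0$, $a>0$ at $T$ at a H\"older rate. The optimal target obeys a half-normal limit law, and the leader's value satisfies
\[
\mu_\eps=\mu_0\Big(1+|c|\sqrt{2\pi\eps/a}+o(\sqrt\eps)\Big)
\]
(Theorem \ref{law}). All other coefficients may be random, and they enter only through $\mu_0$.
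\end{itemize}

Section 2 constructs the limit of the minimizing sequences. Sections 3 and 4 prove the two directions of the integral test. Section 5 contains the scalar asymptotics, which Section 6 applies to a participation constraint for the follower. Three technical lemmas are proved in the Appendix.

\section{Preliminary and the limit problem}

Throughout, $\tau=T-t$ is the time to maturity, also under an integral in $t$, and $\tau_j=T-t_j$. We write $\E_t=\E[\,\cdot\,|\mathcal F_t]$, and $\|\cdot\|_p$ is the norm of $L^p(\Omega)$. The letter $L$ denotes constants that may change from line to line and do not depend on $t$ or on $\eps\in(0,1]$. The notation $M\gg0$ means $M\ge\delta I$ for some constant $\delta>0$. The following assumptions are always in force.
\begin{description}
\item[(H1)] $A,B_i,C,Q_i,S_i,R_i$ are bounded and progressively measurable, and $H_i$ are deterministic. The weights are symmetric, with $H_1,H_2,Q_2,S_2\ge0$ and $Q_1,R_1,R_2\gg0$.
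\item[(H2)] $s(t)I\le S_1(t)\le Ls(t)I$ for a nonincreasing function $s:[0,T)\to[0,\infty)$.
\item[(H3)] $0\in\K$ and $0<\beta<\sup_{k\in\K}\ip\alpha k$.
\end{description}
We set $1/0=\infty$. We often use \emph{Hardy's lemma}: if $\varphi_1,\varphi_2$ are integrable, $\int_t^T\varphi_1\le\int_t^T\varphi_2$ for all $t\ge t_0$, and $w\ge0$ is nondecreasing, then $\int_{t_0}^Tw\varphi_1\le\int_{t_0}^Tw\varphi_2$, provided each $w\varphi_i$ is nonnegative or integrable.

\subsection{Positive terminal weight}

Put $N=B_2R_2^{-1}B_2^\top$. By \cite[Proposition 3.3, Corollary 3.1]{FHH}, the follower's unique best response is $u_2=R_2^{-1}B_2^\top Y$, where $(Y,X,Z)$ is the unique square-integrable solution of
\begin{equation}\label{XY}
\left\{\begin{aligned}
&dX=D\,dt+Z\,dW,\qquad D:=AX+B_1u_1+NY+CZ,\\
&dY=[-A^\top Y+Q_2X]dt+[-C^\top Y+S_2Z]dW,\qquad Y(0)=H_2X(0),
\end{aligned}\right.
\end{equation}
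with $X(T)=\xi$. The leader's problem is
\[
\textbf{(P$_\eps$)}:\qquad\text{minimize } J_1^\eps(\xi,u_1)\quad\text{subject to \eqref{constr} and \eqref{XY}.}
\]
Its value is denoted by $\mu_\eps$. A Stackelberg equilibrium exists exactly when (P$_\eps$) is solvable.

For $\eps>0$ we quote \cite[Proposition 4.4, Theorem 4.2, Corollary 4.4]{FHH}. Problem (P$_\eps$) has a unique solution. There are $\lambda\ge0$ and a square-integrable solution of
\begin{equation}\label{gh}
\left\{\begin{aligned}
&dg=[-A^\top g+Q_1X+Q_2h]dt+[-C^\top g+S_1Z+S_2q]dW,\\
&dh=[Ah+Ng+Cq]dt+q\,dW,\qquad g(0)=H_1X(0)+H_2h(0),\quad h(T)=0,
\end{aligned}\right.
\end{equation}
such that $u_1=R_1^{-1}B_1^\top g$, $\lambda(\ip\alpha{\E\xi}-\beta)=0$, and almost surely
\begin{equation}\label{VI}
\ip{g(T)-\lambda\alpha+\eps\xi}{k-\xi}\ge0\qquad\text{for all }k\in\K .
\end{equation}
Moreover, $\mu_\eps$ is the minimum of $J_1^\eps+\lambda(\beta-\ip\alpha{\E\xi})$ under the pointwise constraint alone. We attach the subscript $\eps$ to these objects when needed, and put $M_\eps(t)=\E_t\xi_\eps$. It\^o's formula gives
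\begin{equation}\label{dual}
\E_t\ip{g(T)}\xi=\ip{g(t)}{X(t)}-\ip{h(t)}{Y(t)}+\E_t\int_t^T\big[\ip{Q_1X}X+\ip{S_1Z}Z+\ip{R_1u_1}{u_1}\big]dr .
\end{equation}

\subsection{The limit of minimizing sequences}

Let $\mathcal H$ be the Hilbert space of triples $\Theta=(x,u_1,Z)$, with $x\in\R^n$ and $u_1,Z$ progressively measurable, such that
\[
\|\Theta\|^2=|x|^2+\E\int_0^T\big[|u_1|^2+(s+\tau)|Z|^2\big]dt<\infty .
\]
For $\Theta\in\mathcal H$ we solve \eqref{XY} forward on $[0,T)$ from $X(0)=x$. This defines $J_1^0(\Theta)$. The pairs $(\xi,u_1)$ correspond bijectively to the triples with $\E\int_0^T|Z|^2dt<\infty$, which are dense in $\mathcal H$. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{energy}
For $\Theta\in\mathcal H$ we have $L^{-1}\|\Theta\|^2\le J_1^0(\Theta)\le L\|\Theta\|^2$ and
\[
\sup_{t<T}\tau\,\E\big[|X(t)|^2+|Y(t)|^2\big]+\E\int_0^T\big[|X|^2+|Y|^2+\tau|D|^2\big]dt\le L\|\Theta\|^2 .
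\]
\end{lemma}

\begin{lemma}\label{adjoint}
Every square-integrable solution of \eqref{gh} driven by $\Theta\in\mathcal H$ satisfies
\[
\E\sup_{[0,T]}|g|^2\le L\|\Theta\|^2,\qquad \E\sup_{[t,T]}|h|^2+\E\int_t^T|q|^2dr\le L\tau^2\|\Theta\|^2 .
\]
\end{lemma}

\begin{proposition}\label{limit}
\emph{(a)} All minimizing sequences of \emph{(P$_0$)} converge in $\mathcal H$ to the same element $\bar\Theta$. As $\eps\downarrow0$, $\mu_\eps\downarrow\mu_0$ and $\Theta_\eps\to\bar\Theta$.

\emph{(b)} \emph{(P$_0$)} is solvable if and only if $\sup_\eps\|\xi_\eps\|_2<\infty$, and then $\bar\Theta$ is its only solution. Otherwise $\|\xi\|_2\to\infty$ along every minimizing sequence.

\emph{(c)} $(g_\eps,h_\eps,q_\eps)$ converges, in the norms of Lemma \ref{adjoint}, to a solution $(\bar g,\bar h,\bar q)$ of \eqref{gh} driven by $\bar\Theta$. Also $\mu_0/\beta\le\lambda_\eps\le L$.
\end{proposition}

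\begin{proof}
(a) By Lemma \ref{energy}, $J_1^0$ is the square of an equivalent Hilbert norm. The admissible set is convex, so minimizing sequences converge to the element of least norm in its closure. Exchanging infima gives $\inf_{\eps>0}\mu_\eps=\mu_0$. Since $J_1^0(\Theta_\eps)\le\mu_\eps$, the family $\Theta_\eps$ is bounded and minimizing.

(b) Suppose $\xi$ is bounded in $L^2$ along a minimizing sequence. A weak cluster point of $(\xi,u_1)$ is then admissible and optimal, by convexity and continuity. Conversely, if $\xi^*$ is an optimal target, then
$\mu_0+\frac\eps2\|\xi_\eps\|_2^2\le\mu_\eps\le\mu_0+\frac\eps2\|\xi^*\|_2^2$.

(c) Apply Lemma \ref{adjoint} to differences. For each constant $k\in\K$ we have $\mu_0\le\mu_\eps\le J_1^\eps(k,0)+\lambda_\eps(\beta-\ip\alpha k)$. Take first $k=0$, and then $k$ with $\ip\alpha k>\beta$.
\end{proof}

A bar marks the processes attached to $\bar\Theta$. We fix a cluster point $\bar\lambda$ of $\lambda_\eps$ as $\eps\downarrow0$.

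\section{Existence of the equilibrium}

\begin{theorem}\label{exist}
Let \emph{(H1)--(H3)} hold and $\int_0^Ts(t)^{-2}dt<\infty$. Then the game with $\eps=0$ has a unique Stackelberg equilibrium.
\end{theorem}

\begin{proof}
Fix $\eps\in(0,1]$ and drop it from the notation. Define $\zeta$ and $\chi$ by
\[
\xi=\E\xi+\int_0^T\zeta\,dW,\qquad g(T)=\E g(T)+\int_0^T(S_1Z+\chi)\,dW .
\]
Then $\int_t^T(\zeta-Z)dW=(I-\E_t)\int_t^TD\,dr$ and
\[
\int_t^T\chi\,dW=\int_t^T(-C^\top g+S_2q)\,dW+(I-\E_t)\int_t^T(-A^\top g+Q_1X+Q_2h)\,dr .
\]
Lemmas \ref{energy} and \ref{adjoint} therefore give
\begin{equation}\label{errors}
\E\int_t^T|\zeta-Z|^2dr\le L\tau\Big(1+\E\int_t^T|Z|^2dr\Big),\qquad \E\int_t^T|\chi|^2dr\le L\tau .
\end{equation}
By Hardy's lemma, $\E\int_0^Ts^{-2}|\chi|^2dt\le L\int_0^Ts^{-2}dt<\infty$.

Since $\K$ is closed and convex, $M(t)\in\K$. Taking $k=M(t)$ in \eqref{VI}, we obtain for every $t$
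\[
\E\int_t^T\ip{S_1Z+\chi}\zeta dr=\E\ip{g(T)-\lambda\alpha}{\xi-M(t)}\le-\eps\E|\xi-M(t)|^2\le0 .
\]
Hardy's lemma with $w=1/s$ yields $\E\int_{t_0}^Ts^{-1}\ip{S_1Z+\chi}\zeta dt\le0$ for every $t_0$. Let $\|\cdot\|_*$ be the norm of $L^2([t_0,T]\times\Omega)$. By (H2) and \eqref{errors},
\[
\|Z\|_*^2\le L\|Z\|_*\|\zeta-Z\|_*+\|\chi/s\|_*\|\zeta\|_*\le L\sqrt{\tau_0}\,\|Z\|_*^2+L(1+\|Z\|_*).
\]
Fix $\tau_0$ small. Then $\|Z\|_*\le L$, while $\E\int_0^{t_0}|Z|^2dt\le\|\Theta\|^2/\tau_0$. Hence $\|\xi_\eps\|_2\le L$, and Proposition \ref{limit}(b) applies.
\end{proof}

\section{Nonexistence, bubbles and bang-bang targets}

\subsection{The limit state at maturity}

The norm of $\mathcal H$ need not control $\E\int_0^T|Z|dt$. An $L^1$ bound on the target supplies what is missing.

\begin{lemma}\label{L1}
Let $\Theta$ correspond to a square-integrable pair $(\xi,u_1)$, and put $m=\E|\xi|+\|\Theta\|$. Then
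\[
\sup_t\E|X(t)|\le Lm,\qquad \E\int_t^T|D|\,dr\le L\tau^{1/4}(m\|\Theta\|)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $m^*=\sup_t\E|X(t)|+\|\Theta\|<\infty$ and $t'=T-\tau/2$. For $r\in\{t,t'\}$, Lemma \ref{energy} gives
\[
\|X(r)\|_{4/3}\le\|X(r)\|_1^{1/2}\|X(r)\|_2^{1/2}\le L\tau^{-1/4}(m^*\|\Theta\|)^{1/2},\qquad \Big\|\int_t^{t'}|D|dr\Big\|_2\le L\|\Theta\| .
\]
By the inequalities of Burkholder--Davis--Gundy and Doob,
\[
\E\int_t^{t'}|Z|dr\le L\sqrt\tau\,\Big\|X(t')-X(t)-\int_t^{t'}D\,dr\Big\|_{4/3}\le L\tau^{1/4}(m^*\|\Theta\|)^{1/2}.
\]
Sum over dyadic intervals, and note that $\E\int_t^T|D-CZ|dr\le L\sqrt\tau\|\Theta\|$. This proves the second estimate with $m^*$ in place of $m$. Since $X(t)=\E_t[\xi-\int_t^TD\,dr]$, we get $m^*\le m+L(m^*\|\Theta\|)^{1/2}$. Hence $m^*\le Lm$.
\end{proof}

For $y\in\R^n$ let $F(y)$ be the set of minimizers of $k\mapsto\ip{y-\bar\lambda\alpha}k$ on $\K$. If nonempty, it is an exposed face of $\K$; we count $\K$ itself as such a face.

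\begin{proposition}\label{terminal}
Suppose that $\K$ contains no line, or that \emph{(P$_0$)} is solvable. Then $\mu_0>0$, $\bar\lambda>0$, and the following hold.

\emph{(a)} $\E|X_\eps(t)-M_\eps(t)|\le L\tau^{1/4}$. For $t<T$, $M_\eps(t)$ converges in $L^1$ to $\bar M(t)$, where $\bar M$ is an $L^1$-bounded $\K$-valued martingale on $[0,T)$ with $\ip\alpha{\bar M(0)}=\beta$.

\emph{(b)} Almost surely, $\int_0^T|\bar Z|^2dt<\infty$, the processes $\bar X$ and $\bar M$ have a common limit $\bar\xi$ as $t\uparrow T$, and $\bar\xi\in F(\bar g(T))$.
\end{proposition}

\begin{proof}
Lemma \ref{L1} gives
\begin{equation}\label{mean}
|\E\xi_\eps|\le L\big(\E|\xi_\eps|+\|\Theta_\eps\|\big)^{1/2}\|\Theta_\eps\|^{1/2}.
\end{equation}
If $\K$ contains no line, its recession cone is pointed, so $|k|\le L+\ip pk$ on $\K$ for some $p\in\R^n$. Then $\E|\xi_\eps|\le L(1+|\E\xi_\eps|)$, and \eqref{mean} implies $\E|\xi_\eps|\le L$. If (P$_0$) is solvable, the same bound follows from Proposition \ref{limit}(b). In both cases \eqref{mean} gives $\beta\le L\|\Theta_\eps\|^{1/2}$. Thus $\mu_0>0$, $\lambda_\eps\ge\mu_0/\beta>0$ and $\ip\alpha{\E\xi_\eps}=\beta$.

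We have $D_\eps\to\bar D$ in $L^2([0,t]\times\Omega)$ for every $t<T$, and $\E\int_t^T|D_\eps|dr\le L\tau^{1/4}$. Hence $D_\eps\to\bar D$ in $L^1([0,T]\times\Omega)$. Now (a) follows from $M_\eps(t)=X_\eps(t)+\E_t\int_t^TD_\eps dr$.

The continuous martingale $\int_0^\cdot\bar Z\,dW$ is bounded in $L^1$ on $[0,T)$. It therefore converges and has finite quadratic variation. So $\bar X$ converges almost surely. The same is true of $\bar M$, and the limits agree by (a).

Finally, fix $k\in\K$. Since $\ip\xi{k-\xi}\le|k|^2/4$, \eqref{VI} and \eqref{dual} give
\[
\ip{g_\eps(t)}{X_\eps(t)}-\ip{h_\eps(t)}{Y_\eps(t)}-\lambda_\eps\ip\alpha{M_\eps(t)}\le\ip{\E_tg_\eps(T)-\lambda_\eps\alpha}k+\eps|k|^2/4 .
\]
Let $\eps\to0$ along a sequence with $\lambda_\eps\to\bar\lambda$, and then let $t\uparrow T$. Both limits are in probability. By Lemmas \ref{energy} and \ref{adjoint}, $\E|\ip{\bar h(t)}{\bar Y(t)}|\le L\sqrt\tau$. We obtain $\ip{\bar g(T)-\bar\lambda\alpha}{\bar\xi-k}\le0$ a.s. It remains to let $k$ range over a countable dense subset of $\K$.
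\end{proof}

\subsection{A tangency property of the adjoint}

If $\int s^{-2}$ diverges, the term $S_1\bar Z$ cannot cancel the noise $-C^\top\bar g$ near maturity. The adjoint can then end on a thin set only where this noise is tangent to the set.

\begin{lemma}\label{tangent}
Suppose $\int_0^Ts^{-2}dt=\infty$, $\int_0^T|\bar Z|^2dt<\infty$ a.s., and $C(t)\to C_T$ a.s.\ as $t\uparrow T$. Put $\varsigma=-C_T^\top\bar g(T)$. Let $e\in\R^n$, $\delta\ge0$, and let $\Sigma\subset\R^n$ be a closed set with
\[
|\ip e{y-y'}|\le\delta|y-y'|\qquad\text{for all }y,y'\in\Sigma .
\]
Then $|\ip e\varsigma|\le\delta|\varsigma|$ almost surely on $E=\{\bar g(T)\in\Sigma\}$.
\end{lemma}

\begin{proof}
We first find $t_j\uparrow T$ such that
\begin{equation}\label{good}
\tau_j^{-1}\int_{t_j}^T|S_1\bar Z|^2dt\to0\quad\text{in probability.}
\end{equation}
This is trivial if $s$ vanishes near $T$, so assume $s>0$. Put
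\[
\varphi(t)=\E\Big[|\bar Z(t)|^2\Big(1+\int_0^T|\bar Z|^2dr\Big)^{-1}\Big],\qquad\text{so that }\int_0^T\varphi\le1 .
\]
Suppose $\int_t^Ts^2\varphi\ge c_0\tau$ for all $t\ge t_0$, with $c_0>0$. Hardy's lemma with $w=s^{-2}$ gives $\int_{t_0}^T\varphi\ge c_0\int_{t_0}^Ts^{-2}=\infty$, which is false. Hence $\liminf_{t\uparrow T}\tau^{-1}\int_t^Ts^2\varphi=0$, and \eqref{good} follows.

Let $\varsigma_j=-C(t_j)^\top\bar g(t_j)$ and $G_j=(W(T)-W(t_j))/\sqrt{\tau_j}$. The drift of $\bar g$ is square integrable, $\E\int_t^T|\bar q|^2dr\le L\tau^2$, and $-C^\top\bar g\to\varsigma$. Together with \eqref{good}, this gives numbers $\delta_j\to0$ for which the events
\[
E_j=\big\{|\tau_j^{-1/2}(\bar g(T)-\bar g(t_j))-\varsigma_jG_j|\le\delta_j\big\}
\]
have probability tending to $1$. Since $\mathcal F_{T-}=\mathcal F_T$, we have $\PP(E\cap E_j|\mathcal F_{t_j})\to1_E$ a.s.\ along a subsequence.

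Fix a typical $\omega\in E$ and a large $j$ in this subsequence, so that the conditional probability exceeds $0.9$. Consider the regular conditional law of $(\bar g(T),G_j)$ given $\mathcal F_{t_j}$. Its second marginal is standard normal, which gives mass more than $0.1$ to each of $[1,\infty)$ and $(-\infty,-1]$. So there are pairs $(y,G)$ and $(y',G')$ satisfying the inequality that defines $E_j$, with $y,y'\in\Sigma$, $G\ge1$ and $G'\le-1$. Subtracting,
\[
\Big|\frac{y-y'}{\sqrt{\tau_j}\,(G-G')}-\varsigma_j(\omega)\Big|\le\delta_j .
\]
Thus $\varsigma_j(\omega)$ lies within $\delta_j$ of the closed cone $\{z:|\ip ez|\le\delta|z|\}$. Let $j\to\infty$.
\end{proof}

\subsection{The integral test}

\begin{description}
\item[(H4)] $C(t)\to C_T$ a.s.\ as $t\uparrow T$, and one of the following holds:
(a) $C_T=cI$, where the random scalar $c$ is a.s.\ nonzero;
(b) $C_T$ is deterministic and invertible, and $\K$ is polyhedral.
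\end{description}
Case (a) covers $n$ accounts invested in one market with a nonzero terminal risk premium.

\begin{theorem}\label{test}
Let \emph{(H1)--(H4)} hold and consider the game with $\eps=0$.

\emph{(i)} If $\K$ is a cone, an equilibrium exists if and only if $\int_0^Ts(t)^{-2}dt<\infty$.

\emph{(ii)} If $\K$ is a cone containing no line and the integral diverges, then $\mu_0>0$ and
\[
\E\ip\alpha{\bar M(t)}=\beta\quad(t<T),\qquad \lim_{t\uparrow T}\ip\alpha{\bar M(t)}=\lim_{t\uparrow T}\ip\alpha{\bar X(t)}=0\quad\text{a.s.}
\]
In particular, $\ip\alpha{\bar M}$ extends to a continuous strict local martingale on $[0,T]$.

\emph{(iii)} If $\K$ is compact, an equilibrium exists. If in addition the integral diverges and $\ip\alpha\cdot$ is constant on no exposed face of positive dimension, then the equilibrium target is a.s.\ an exposed point of $\K$.
\end{theorem}

\begin{proof}
Assume that the integral diverges and that Proposition \ref{terminal} applies. We claim that
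\begin{equation}\label{flat}
\ip\alpha\cdot\ \text{ is almost surely constant on }F(\bar g(T)).
\end{equation}
By definition, $\bar g(T)-\bar\lambda\alpha$ is orthogonal to $k-k'$ for all $k,k'\in F(\bar g(T))$.

Consider case (a) of (H4). For rational points $k_1,k_2$ and rational $\delta>0$, let $\Sigma_0$ be the set of $y$ for which $F(y)$ meets both balls $B(k_1,\delta)$ and $B(k_2,\delta)$. Take $y,y'\in\Sigma_0$, $k\in F(y)\cap B(k_1,\delta)$ and $k'\in F(y')\cap B(k_2,\delta)$. Minimality gives $\ip{y-y'}{k-k'}\le0$. Exchanging $y$ and $y'$ as well, we get
\[
|\ip{k_1-k_2}{y-y'}|\le2\delta|y-y'| .
\]
Apply Lemma \ref{tangent} to the closure of each of these countably many sets. Outside one null set, $|\ip{k_1-k_2}\varsigma|\le2\delta|\varsigma|$ whenever $F(\bar g(T))$ meets both balls. Letting $\delta\to0$ shows that $\varsigma=-c\bar g(T)$ is orthogonal to $k-k'$ for all $k,k'\in F(\bar g(T))$. Since $c\ne0$ and $\bar\lambda>0$, \eqref{flat} follows.

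In case (b), choose a basis of the direction space of each of the finitely many faces of $\K$. For a basis vector $e$, consider the event $E_e=\{\ip{\bar g(T)}e=\bar\lambda\ip\alpha e\}$. Lemma \ref{tangent}, with $\Sigma$ a hyperplane and $\delta=0$, gives $\ip{\bar g(T)}{C_Te}=0$ a.s.\ on $E_e$. By iteration, $\ip{\bar g(T)}{C_T^je}=0$ a.s.\ on $E_e$ for every $j\ge1$. Since $C_T$ is invertible, the Cayley--Hamilton theorem puts $e$ in the span of these vectors $C_T^je$. So $\PP(E_e)>0$ forces $\ip\alpha e=0$. This proves \eqref{flat}.

If $\K$ is a cone, every nonempty $F(y)$ contains $0$. Then \eqref{flat} and Proposition \ref{terminal}(b) give $\ip\alpha{\bar\xi}=0$ a.s., which proves (ii). If an equilibrium existed, its target would be $\bar\xi$, contradicting $\ip\alpha{\E\bar\xi}\ge\beta>0$. With Theorem \ref{exist} this proves (i). In (iii), existence follows from Proposition \ref{limit}(b), and \eqref{flat} gives $F(\bar g(T))=\{\bar\xi\}$.
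\end{proof}

\begin{remark}\rm
(a) For $\K=[0,\ell]$, part (iii) says that the optimal target is a digital option.

(b) Some condition on $C$ is needed. If $C=0$ and the coefficients are deterministic, replacing $(\xi,u_1)$ by its expectation does not increase $J_1^\eps$. Then $Z_\eps=0$, and an equilibrium exists for every $s$.

(c) The positivity of $\mu_0$ in (ii) is due to the pointwise constraint. Let $\K=\R$, $\alpha=1$ and $s=0$, and assume (H4). The triple $(0,0,C\tau^{-1}1_{\{\tau>\delta\}})$ has cost $O(\log\frac1\delta)$, and its $\E\xi$ is of exact order $\log\frac1\delta$. Rescaling it so that $\E\xi=\beta$ shows that $\mu_0=0$.
\end{remark}

\section{Vanishing terminal weight in the scalar case}

We now describe how the strict local martingale forms. Assume:
\begin{description}
\item[(H5)] $n=1$, $\K=[0,\infty)$, $\alpha=1$, $S_1=0$, and $|C(t)-c|+|Q_1(t)-a|\le L\tau^\gamma$ for some constants $c\ne0$, $a>0$ and $\gamma>0$.
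\end{description}
We may take $\gamma\le1/4$. By \eqref{VI}, $\xi_\eps=(\lambda_\eps-g_\eps(T))^+/\eps$. Since $\E\xi_\eps=\beta$, \eqref{dual} at $t=0$ gives
\[
\lambda_\eps\beta=\E[(g_\eps(T)+\eps\xi_\eps)\xi_\eps]=2\mu_\eps .
\]
Hence $\lambda_\eps\to\bar\lambda=2\mu_0/\beta>0$. Put
\[
\sigma=|c|\bar\lambda,\qquad \kappa=\mu_0|c|\sqrt{2\pi/a}.
\]

\begin{theorem}\label{law}
Let \emph{(H1)--(H3)} and \emph{(H5)} hold.

\emph{(i)} As $\eps\downarrow0$, $\PP(\xi_\eps>0)\sim(\beta/\sigma)\sqrt{\pi a\eps/2}$. Conditionally on $\{\xi_\eps>0\}$, the variable $\sqrt{a\eps}\,\xi_\eps/\sigma$ converges in law to the absolute value of a standard normal variable.

\emph{(ii)} As $\eps\downarrow0$, $\E\xi_\eps^2\sim\kappa/\sqrt\eps$ and $\mu_\eps=\mu_0+\kappa\sqrt\eps+o(\sqrt\eps)$.

\emph{(iii)} For every Lipschitz probability density $\phi$ on $\R$ with compact support in $[0,\infty)$, and every $t<T$,
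\[
\bar M(t)=\frac{\sigma^2}a\lim_{\rho\downarrow0}\E_t\Big[\frac1\rho\,\phi\Big(\frac{\bar g(T)-\bar\lambda}\rho\Big)\Big]\qquad\text{in }L^1 .
\]
\end{theorem}

By (iii), the missing target is replaced by a one-sided Dirac function of $\bar g(T)$, that is, by an Arrow--Debreu security.

\subsection{Normalization}

Put $\sigma_\eps=|c|\lambda_\eps$, which is bounded and bounded away from $0$. Define
\[
\eta=\eps/a,\qquad y=(g_\eps-\lambda_\eps)/\sigma_\eps,\qquad U=aM_\eps/\sigma_\eps .
\]
Then $U$ is a nonnegative martingale with $U(0)\le L$, and
\begin{equation}\label{ydyn}
dy=(U+b_1+b_2)\,dt+\nu\,dW,\qquad U(T)=y(T)^-/\eta .
\end{equation}
Here $z^-=\max(-z,0)$ and, omitting the subscript $\eps$ on processes,
\[
b_1=\frac{Q_1X-aM}{\sigma_\eps},\qquad b_2=\frac{Q_2h-Ag}{\sigma_\eps},\qquad \nu=-\frac C{|c|}-Cy+\frac{S_2q}{\sigma_\eps}.
\]
Assumption (H5), Proposition \ref{terminal}(a) and Lemma \ref{adjoint} give
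\begin{equation}\label{data}
\E|b_1(t)|\le L\tau^\gamma,\qquad \|b_2(t)\|_2+\|y(t)\|_2\le L,\qquad |\nu^2-1|\le L\big(\tau^\gamma+\tau^{-\gamma}(y^2+q^2)\big).
\end{equation}
Since $\eps\E\xi_\eps^2\le2\mu_\eps$, we have $\E(y(T)^-)^2\le L\eta$. Lemmas \ref{energy} and \ref{adjoint} give $\E|y(T)-y(t)|^2\le L\tau$. Hence
\begin{equation}\label{yminus}
\E(y(t)^-)^2\le L(\tau+\eta).
\end{equation}

\subsection{Comparison with Burgers' equation}

If $b_1=b_2=0$ and $\nu^2=1$, the system \eqref{ydyn} can be solved explicitly. Let
\[
\psi(z)=e^{-(z^-)^2/2\eta},\qquad p(\tau,y,z)=\frac{\psi(z)e^{-(z-y)^2/2\tau}}{\int\psi(z')e^{-(z'-y)^2/2\tau}dz'},\qquad v^f(\tau,y)=\int f(z)p(\tau,y,z)\,dz .
\]
Put $f_0(z)=z^-/\eta=\psi'(z)/\psi(z)$ and $u=v^{f_0}$. With $P_\tau$ the heat semigroup, $v^f=P_\tau(f\psi)/P_\tau\psi$ and $u=\partial_y\log P_\tau\psi$. Therefore
\begin{equation}\label{pde}
v^f_\tau=\tfrac12v^f_{yy}+u\,v^f_y,\qquad v^f(0,\cdot)=f .
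\end{equation}
Fix a nonnegative Lipschitz function $\phi$ with compact support. A \emph{test function} is either $f_0$, or $f=\rho^{-1}\phi(\cdot/\rho)$ with $\rho\ge\sqrt\eta$. Constants may depend on $\phi$ but not on $\rho$. The next lemma is proved in the Appendix.

\begin{lemma}\label{kernel}
We have $u_y\le0$. For every test function and $0<\tau\le T$, the function $v=v^f\ge0$ satisfies
\begin{align}
&|v_y|+\sqrt\tau\,|v_{yy}|\le L/(\tau+\eta),\label{k1}\\
&|\partial_y^kv|\le L\big(\tau^{-(k+\gamma)/2}v+1\big),\qquad k=1,2,\label{k2}\\
&(y^+)^2|v_{yy}|\le L\big(v+\tau^{-1/2}\big).\label{k3}
\end{align}
\end{lemma}

The comparison is made in $L^1$, where it is uniform in $\eps$.

\begin{lemma}\label{compare}
There is $\tau_0>0$, independent of $\eps$ and $\rho$, such that every test function satisfies
\[
\E\big|\E_tf(y(T))-v^f(\tau,y(t))\big|\le L\tau^{\gamma/2},\qquad 0<\tau\le\tau_0 .
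\]
\end{lemma}

\begin{proof}
Write $V(t)=v^f(\tau,y(t))$ and $\Delta(t)=U(t)-u(\tau,y(t))$. By \eqref{ydyn} and \eqref{pde},
\begin{equation}\label{dV}
dV=(v_y\Delta+\mathcal E^f)\,dt+v_y\nu\,dW,\qquad \mathcal E^f=v_y(b_1+b_2)+\tfrac12(\nu^2-1)v_{yy}.
\end{equation}
For fixed $\eps$ the derivative $v_y$ is bounded. So the stochastic integral is a martingale, $V(t)\to f(y(T))$ in $L^1$, and $V^*=\sup_{t\ge t_0}\E V(t)$ is finite.

Using $|b_2|\le\tau^\gamma b_2^2+\tau^{-\gamma}$, \eqref{data}, \eqref{k1} and \eqref{k2}, we find
\[
\E|v_y(b_1+b_2)|\le L\tau^{\gamma-1}+L\tau^{-(1+3\gamma)/2}\,\E V,\qquad \tau^\gamma\E|v_{yy}|\le L(\tau^{\gamma/2-1}\E V+1).
\]
For $y<0$ use \eqref{yminus} and \eqref{k1}, and for $y\ge0$ use \eqref{k3}. This gives $\E[y^2|v_{yy}|]\le L(\E V+\tau^{-1/2})$. Since $\gamma\le1/4$, we conclude that
\[
\E|\mathcal E^f(t)|\le L\tau^{\gamma/2-1}(1+\E V(t))+L\tau^{-7/4}\E q(t)^2 .
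\]
By Lemma \ref{adjoint} and Hardy's lemma, the last term has integral at most $L\tau^{1/4}$ over $[t,T]$. Hence
\begin{equation}\label{Ef}
\E\int_t^T|\mathcal E^f|\,dr\le L\tau^{\gamma/2}(1+V^*),\qquad t\ge t_0,
\end{equation}
with $L$ independent of $t_0$.

First take $f=f_0$. Then $\Delta(T)=0$, and the drift of $\Delta$ is $-u_y\Delta-\mathcal E^{f_0}$. Since $u_y\le0$, Tanaka's formula gives
\[
\E|\Delta(t)|\le\E\int_t^T|\mathcal E^{f_0}|\,dr\le L\tau^{\gamma/2}(1+V^*).
\]
Also $V^*\le U(0)+\sup_{t\ge t_0}\E|\Delta(t)|$. For small $\tau_0$ it follows that $V^*\le L$ and $\E|\Delta(t)|\le L\tau^{\gamma/2}$. This is the claim for $f_0$.

Now take $f=\rho^{-1}\phi(\cdot/\rho)$. By \eqref{k1}, $\E|v_y\Delta|\le L\tau^{\gamma/2-1}$. So the drift in \eqref{dV} has $L^1$ norm at most $L\tau^{\gamma/2}(1+V^*)$ on $[t,T]$. In particular,
\[
V^*\le\E V(t_0)+L\tau_0^{\gamma/2}(1+V^*).
\]
Decrease $\tau_0$ so that $L\tau_0^{\gamma/2}\le1/2$. As $\psi=1$ on $[0,\infty)$, we have $p(\tau_0,0,z)\le2/\sqrt{2\pi\tau_0}$. With \eqref{k1} this gives $\E V(t_0)\le L\tau_0^{-1/2}+L\tau_0^{-1}\E|y(t_0)|$. Thus $V^*\le L$, and the claim follows from \eqref{dV}.
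\end{proof}

The expansion of the value also needs uniform integrability. Define the measures
\[
\Pi_\eps(dz)=\eta^{-1/2}\,\PP\big(y(T)/\sqrt\eta\in dz\big).
\]

\begin{lemma}\label{UI}
For $R\ge1$, $\ \limsup_{\eps\downarrow0}\int_{z<-2R}z^2\,\Pi_\eps(dz)\le L/R$.
\end{lemma}

\begin{proof}
Let $\Xi=1+\|U(T)\|_2$. The source $B_1u_1+NY$ in \eqref{XY} is bounded in $L^2$, so the standard BSDE estimate gives $\E\int_0^T|D|^2dt\le L\Xi^2$. Hence $\|X(t)-M(t)\|_2\le L\sqrt\tau\,\Xi$ and $\|b_1(t)\|_2\le L\tau^\gamma\Xi$. Put $b=b_1+b_2$ and
\[
\hat b(t)=|b(t)|+\tau^{-1}\E_t\int_t^T|b|\,dr,\qquad\text{so that}\quad \E\hat b(t)\le L,\quad\|\hat b(t)\|_2\le L(\tau^\gamma\Xi+1).
\]
Let $\theta=\tau+\eta$ and $w=-y/\theta$. Then $w(T)^+=U(T)$ and
\[
dw=\theta^{-1}(w-U-b)\,dt-\theta^{-1}\nu\,dW .
\]
Conditioning the inequality $y(T)\ge-\eta U(T)$ on $\mathcal F_t$ gives $-y(t)\le\theta U(t)+\E_t\int_t^Tb\,dr$. Therefore $w-U-b\le\hat b$ and $w^+\le U+\hat b$. In particular $\E w^+\le L$ and $\|w^+\|_2\le L\Xi$.

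For $\ell>0$ and any $t_1<T$, It\^o's formula for $((w-\ell)^+)^2$ gives
\[
\E((U(T)-\ell)^+)^2\le L\tau_1^{-2}+\int_{t_1}^T\Big(2\theta^{-1}\|w^+\|_2\|\hat b\|_2+\theta^{-2}\E[\nu^21_{\{w>\ell\}}]\Big)dt .
\]
On $\{w>\ell\}$ we have $\nu^2\le L(1+\theta^2(w^+)^2+q^2)$, and $\PP(w>\ell)\le L/\ell$. Hardy's lemma gives $\E\int_0^T\theta^{-2}q^2dt\le L\log(2+1/\eta)$. Thus
\begin{equation}\label{tail}
\E((U(T)-\ell)^+)^2\le L\Big(\tau_1^{-2}+\tau_1^\gamma\,\Xi^2+\Xi\log(2+1/\eta)+\frac1{\ell\eta}\Big).
\end{equation}
Use $U^2\le2\ell U+2((U-\ell)^+)^2$ with $\ell=\eta^{-1/2}$, and take $\tau_1$ small and fixed. This yields $\Xi^2\le L\eta^{-1/2}$. Next put $\ell=R\eta^{-1/2}$ in \eqref{tail} and multiply by $\sqrt\eta$:
\[
\limsup_{\eps\downarrow0}\int((z^--R)^+)^2\,\Pi_\eps(dz)\le L(\tau_1^\gamma+1/R).
\]
Let $\tau_1\to0$, and note that $z^2\le4(z^--R)^2$ for $z<-2R$.
\end{proof}

\subsection{Proof of Theorem \ref{law}}

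Put $\bar y=(\bar g-\bar\lambda)/\sigma$, $\bar U=a\bar M/\sigma$ and
\[
\bar u(\tau,y)=e^{-y^2/2\tau}\Big/\int_0^\infty e^{-(z-y)^2/2\tau}dz .
\]
As $\eps\to0$, $\psi\to1_{[0,\infty)}$ and the probability density $\psi'$ concentrates at $0$. Hence $u\to\bar u$ pointwise. For fixed $\tau>0$, the functions $v^f(\tau,\cdot)$ are uniformly Lipschitz by \eqref{k1}, and $y(t)\to\bar y(t)$ in $L^2$. So pointwise convergence of $v^f$ implies $L^1$ convergence of $v^f(\tau,y(t))$. Lemma \ref{compare} for $f_0$ now gives
\begin{equation}\label{profile}
\E|\bar U(t)-\bar u(\tau,\bar y(t))|\le L\tau^{\gamma/2},\qquad\tau\le\tau_0 .
\end{equation}

Take $\rho=\sqrt\eta$ and put $I_\phi=\int\phi(z)e^{-(z^-)^2/2}dz$. Then $v^f\to I_\phi\bar u$ pointwise, and $\E f(y(T))=\int\phi\,d\Pi_\eps$. Since $\E\bar U(t)=a\beta/\sigma$, Lemma \ref{compare} and \eqref{profile} give
\[
\limsup_{\eps\downarrow0}\Big|\int\phi\,d\Pi_\eps-\frac{a\beta}\sigma I_\phi\Big|\le L\tau^{\gamma/2}.
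\]
Both $\tau$ and $\phi$ are arbitrary, so
\[
\Pi_\eps(dz)\longrightarrow\frac{a\beta}\sigma\,e^{-(z^-)^2/2}dz\qquad\text{vaguely.}
\]
By Lemma \ref{UI}, the restrictions to $(-\infty,0)$ converge weakly and their second moments converge. Now $\sqrt{a\eps}\,\xi_\eps/\sigma_\eps=y(T)^-/\sqrt\eta$, and
$\int_0^\infty e^{-z^2/2}dz=\int_0^\infty z^2e^{-z^2/2}dz=\sqrt{\pi/2}$.
This proves (i), and also
\[
\E\xi_\eps^2\sim\frac{\sigma^2}{a\eps}\,\sqrt\eta\;\frac{a\beta}\sigma\sqrt{\frac\pi2}=\frac\kappa{\sqrt\eps}.
\]
The function $\eps\mapsto\mu_\eps$ is concave and continuous at $0$, and $\frac12\E\xi_\eps^2$ is a supergradient at $\eps$. Hence $\mu_\eps-\mu_0=\frac12\int_0^\eps\E\xi_r^2\,dr$, which gives (ii).

For (iii), apply Lemma \ref{compare} at a time $t'>t$ close to $T$. Let $\eps\to0$ with $\rho$ fixed, and then let $\rho\to0$. Since $\phi$ is a probability density supported in $[0,\infty)$, the iterated limit of $v^f$ is $\bar u$. By \eqref{profile},
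\[
\limsup_{\rho\downarrow0}\E\big|\E_{t'}[\rho^{-1}\phi(\bar y(T)/\rho)]-\bar U(t')\big|\le L(T-t')^{\gamma/2}.
\]
Condition on $\mathcal F_t$, let $t'\uparrow T$, and replace $\rho$ by $\rho/\sigma$. \hfill$\Box$

\section{Application}

Consider the market of \cite[Section 6]{FHH}. There $A$ is the interest rate, $C$ is the market price of risk, and $B_1=B_2=-1$. The leader owns a fund and the follower manages it. Under (H5) the owner forbids bankruptcy and asks for mean terminal wealth at least $\beta$, but does not herself pay for the risky position $Z$. The manager does pay for it, through $S_2$.

By Theorem \ref{test} there is no optimal contract. A natural remedy is a participation constraint $J_2\le\Gamma$, with $J_2$ evaluated at the manager's best response. Theorem \ref{law} gives its asymptotic price.

\begin{theorem}\label{part}
Let \emph{(H1)--(H3)} and \emph{(H5)} hold, and suppose $S_2(t)$ converges as $t\uparrow T$, uniformly in $\omega$, to a constant $s_2>0$. Then $J_2\to\infty$ along every minimizing sequence of \emph{(P$_0$)}. For large $\Gamma$, problem \emph{(P$_0$)} with the added constraint $J_2\le\Gamma$ has a unique solution, and its value is
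\[
\mu_0+\frac{\pi c^2s_2\mu_0^2}{2a\,\Gamma}+o(\Gamma^{-1}),\qquad\Gamma\to\infty .
\]
\end{theorem}

\begin{proof}
Restrict to a set of controls on which $J_1^0$ is bounded. By Lemma \ref{energy}, $J_2-\frac12\E\int_0^TS_2Z^2dt$ is bounded there. For each $t<T$ we also have $\E\int_0^tZ^2dr\le L/\tau$ and
\[
\Big\|\xi-\int_t^TZ\,dW\Big\|_2\le L\tau^{-1/2}+L\Big(\tau\,\E\int_t^TZ^2dr\Big)^{1/2}.
\]
Since $\tau$ can be taken arbitrarily small, $J_2$ and $\E\xi^2$ tend to infinity together on this set, and then
\begin{equation}\label{J2}
J_2\sim\tfrac12s_2\,\E\xi^2\qquad\text{uniformly.}
\end{equation}
The first assertion now follows from Theorem \ref{test} and Proposition \ref{limit}(b). For large $\Gamma$ the constrained set is nonempty, closed and convex, and its minimizing sequences are bounded in $L^2$. This gives existence, and strict convexity gives uniqueness.

Fix $\delta\in(0,1)$ and choose $\sqrt\eps=s_2\kappa/(2(1-\delta)\Gamma)$. By \eqref{J2} and Theorem \ref{law}(ii), the solution of (P$_\eps$) satisfies $J_2\le\Gamma$ for large $\Gamma$. Its cost $J_1^0$ equals
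\[
\mu_\eps-\frac\eps2\E\xi_\eps^2=\mu_0+\frac{s_2\kappa^2+o(1)}{4(1-\delta)\Gamma}.
\]
For the lower bound choose $\sqrt\eps=s_2\kappa/(2\Gamma)$. By \eqref{J2}, the constrained optimizer has $\E\xi^2\le(2/s_2+o(1))\Gamma$. Hence
\[
J_1^0\ge\mu_\eps-\frac\eps2\E\xi^2\ge\mu_0+\frac{s_2\kappa^2+o(1)}{4\Gamma}.
\]
Let $\delta\to0$ and insert $\kappa^2=2\pi c^2\mu_0^2/a$.
\end{proof}

\section*{Conclusion}

Under (H1)--(H4), the cone-constrained game without terminal weight has an equilibrium exactly when $1/s$ is square integrable. Under (H5), the failure of existence has a precise form: the target becomes a rare half-normal payoff, and its conditional expectations converge to those of a Dirac function of the adjoint. Our proofs use the monotone profile in (H2), and the limit law is established only for $n=1$ and $S_1=0$.

\section{Appendix}

\subsection{Proof of Lemma \ref{energy}}

Gronwall's inequality for the forward system \eqref{XY} gives
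\[
\E\big[|X(t)|^2+|Y(t)|^2\big]\le L\Big(|x|^2+\E\int_0^t(|u_1|^2+|Z|^2)\,dr\Big).
\]
Multiplying by $\tau$, or integrating in $t$, yields the displayed estimate of the lemma and the upper bound on $J_1^0$. By density it suffices to prove the lower bound when $Z$ is square integrable. It\^o's formula for $\tau|X|^2$ and $Q_1\gg0$ give
\[
T|x|^2+\E\int_0^T\tau|Z|^2dt=\E\int_0^T\big[|X|^2-2\tau\ip XD\big]dt\le LJ_1^0+L(J_1^0)^{1/2}\|\Theta\| .
\]
The remaining terms of $\|\Theta\|^2$ are at most $LJ_1^0$. Young's inequality completes the proof. \hfill$\Box$

\subsection{Proof of Lemma \ref{adjoint}}

The standard BSDE estimate gives
\begin{equation}\label{hq}
\E\sup_{[t,T]}|h|^2+\E\int_t^T|q|^2dr\le L\,\E\Big(\int_t^T|Ng|\,dr\Big)^2 .
\end{equation}
Let $I=\E\int_0^T\ip{Ng}gdt$. Since $N\ge0$ is bounded, the right side of \eqref{hq} is at most $LI$. Apply It\^o's formula to $\ip gh$ and discard the terms with $H_2,Q_2,S_2\ge0$. This yields
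\[
I\le-\ip{H_1x}{h(0)}-\E\int_0^T\big[\ip{Q_1X}h+\ip{S_1Z}q\big]dt\le L\|\Theta\|\sqrt I .
\]
So $I\le L\|\Theta\|^2$. The forward estimate for $g$ then gives $\E\sup|g|^2\le L\|\Theta\|^2$. Inserting this in \eqref{hq} proves the second bound. \hfill$\Box$

\subsection{Proof of Lemma \ref{kernel}}

Let $m$ and $d^2$ be the mean and variance of $p=p(\tau,y,\cdot)$. Since $(-\log p)''\ge1/\tau$, the Brascamp--Lieb inequality \cite{BL} gives $d^2\le\tau$. A log-concave density on $\R$ satisfies $p\le1/d$ and $p(m)\ge1/(8d)$ \cite[Lemma 5.5]{LV}. As $\int p=1$, it follows that $p(m\pm32d)\le p(m)/4$. By log-concavity, $p(z)\le Ld^{-1}e^{-|z-m|/(Ld)}$. Hence, for $j\ge1$,
\begin{equation}\label{lc}
\int|z-m|^jp\,dz\le L_j\tau^{j/2},\qquad \sup_z\,(d+|z-m|)^jp(z)\le L_j\tau^{(j-1)/2}.
\end{equation}
Integrating $p_z=(f_0-(z-y)/\tau)p$ gives $m=y+\tau u\ge y$, and therefore
\begin{equation}\label{f0p}
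f_0\,p=p_z+\big((z-m)/\tau+u\big)p .
\end{equation}
Differentiation in $y$ gives
\begin{equation}\label{der}
v_y=\frac1\tau\int f\,(z-m)\,p\,dz,\qquad v_{yy}=\frac1{\tau^2}\int f\,\big((z-m)^2-d^2\big)\,p\,dz .
\end{equation}
In the same way, from $u=(m-y)/\tau$ we get
\[
u_y=\frac{d^2-\tau}{\tau^2}\in\Big[-\frac1\tau,0\Big],\qquad u_{yy}=\frac1{\tau^3}\int(z-m)^3p\,dz .
\]

\emph{Proof of \eqref{k1}.} Every test function has Lipschitz constant at most $L/\eta$. Replacing $f$ by $f-f(m)$ in \eqref{der} gives $|v_y|+\sqrt\tau|v_{yy}|\le L/\eta$. The same quantity is also at most $L/\tau$. For $f_0$ this follows from the formulas for $u_y$ and $u_{yy}$. For the other test functions it follows from \eqref{der}, the second bound in \eqref{lc}, and $\int f\le L$.

\emph{A moment bound.} Put $\omega=|z-m|/\sqrt\tau$. For integers $j\ge1$,
\begin{equation}\label{mom}
\int f\,\omega^{2j}p\,dz\le L_j\big(v+\tau^{-1/2}\big).
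\end{equation}
For $f_0$, insert \eqref{f0p}, integrate by parts and use the first bound in \eqref{lc}. For the other test functions use the second bound.

\emph{Proof of \eqref{k2}.} By \eqref{der}, $|\partial_y^kv|\le\tau^{-k/2}\int f(1+\omega^2)p\,dz$ for $k=1,2$. With $\Lambda=(T/\tau)^{\gamma/4}\ge1$ we have $1+\omega^2\le2\Lambda^2+\Lambda^{2-2j}\omega^{2j}$. Apply \eqref{mom} with $j$ so large that $\Lambda^{2-2j}\le L\tau^{3/2}$.

\emph{Proof of \eqref{k3}.} Choose $z_0\ge0$ such that $f$ vanishes on $(z_0,\infty)$, with $z_0=0$ for $f_0$ and $z_0\le L\rho$ otherwise. If $y\ge2z_0$, then $m-z\ge y/2$ on the support of $f$. Hence
\[
y^2|v_{yy}|\le4\int f\,\omega^2(1+\omega^2)\,p\,dz,
\]
and \eqref{mom} applies. If $0\le y<2z_0$, then $f$ has Lipschitz constant at most $L\rho^{-2}$. As in the proof of \eqref{k1}, $|v_{yy}|\le L\rho^{-2}\tau^{-1/2}$, so $y^2|v_{yy}|\le L\tau^{-1/2}$. \hfill$\Box$

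\end{document}
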